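# The Cost of Steering a Reactive Adversary: Approximating the Defender's Problem in Local SUQR Network Security Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A local SUQR attacker walks through a network and tends to avoid covered edges. The defender's problem against this attacker is neither convex nor submodular, and it has been handled by local search without guarantees. We determine, up to lower-order factors in the attacker's risk aversion $\omega$, how well it can be approximated in polynomial time. We assume a known attacker with no future-risk term and target losses within a fixed factor $\kappa$ of one another. The objective is the defender's gain over leaving the network undefended.

One linear program achieves a ratio independent of the network and the budget. The ratio is $12(1+\omega)$ if $\kappa=1$, and $O_\kappa(\Lambda^\omega)$ if $\kappa>1$, where $\Lambda=\kappa^\kappa/(\kappa-1)^{\kappa-1}$. For all sufficiently large $\omega$, it is NP-hard to improve the first ratio by more than a factor $O(\log\omega)$, or the second by more than a polynomial in $\omega$. The base $\Lambda$ is therefore optimal unless P = NP. When the budget and $\omega$ are fixed, we also give an additive approximation scheme.

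## KEYWORDS

Network security games; Bounded rationality; Approximation algorithms; Hardness of approximation

## 1 INTRODUCTION

Agencies that fight smuggling must place a small number of checkpoints in a large network. Checkpoints catch smugglers, and they also change the routes that smugglers take. *Network security games* (NSGs) model both effects.

Wang et al. [15] proposed a pipeline that turns historical attacks into a defense for an NSG. It uses the *local subjective utility quantal response* (local SUQR) attacker, a Markov chain that reacts to coverage. The defender's optimization problem is solved at deployment and in every step of game-focused training. Wang et al. note that this problem lacks both convexity and submodularity, and they apply a general nonlinear solver. This leaves open how good a defense can be computed efficiently, even from a perfect adversary model.

The difficulty is that coverage can *steer*. Many checkpoints, each useless or harmful on its own, may together push the attacker toward a trap that he would otherwise almost never reach. One might expect the best approximation ratio to deteriorate as the network grows. We show that it is bounded in terms of two quantities: the risk aversion $\omega$, and the ratio $\kappa$ between the largest and smallest target losses.

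We make three contributions, all for the model without a future-risk term. First, we approximate the defender's gain with one linear program, on any network and for any budget. The ratio is linear in $\omega$ for equal losses and $O_\kappa(\Lambda^\omega)$ otherwise. Second, for large $\omega$ we prove NP-hardness results that match these ratios up to lower-order factors. For example, unless P = NP, the best ratio is $\omega^{1-o(1)}$ for equal losses and $4^{\omega-O(\log\omega)}$ when losses may differ by a factor of two. Third, we show that the problem is close to convex once a small block of heavily covered edges is fixed. This gives a polynomial-time additive approximation scheme for fixed budget and risk aversion.

*Related Work.* In security games without a network, quantal response and SUQR attackers [13] admit efficient near-optimal defenses under a budget constraint [16]. On networks, the closest result is due to Gutfraind et al. [8]. For *unreactive* Markovian evaders and discrete interdiction, they prove submodularity and obtain a $1-1/\mathrm e$ guarantee. They also point out that their proof fails if the evader reacts. Johnson and Gutfraind [10] prove NP-hardness for a single unreactive evader. Other work treats evaders guided by least-cost paths [7] and fully rational attackers [9]. Mai et al. [12] study a logit model over entire paths. Their approximation bound depends on the weight of paths that meet several defended nodes, and their hardness result concerns the rational limit. We know of no earlier approximation guarantee for local SUQR with $\omega>0$.

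Our flow constraints resemble those used for Markov chain choice models by Feldman and Topaloglu [4], and Désir et al. [2] give constant-factor algorithms for budgeted problems in that setting. There, offering a product can only reduce the traffic elsewhere. Here, coverage can increase traffic elsewhere by an arbitrarily large factor. Our main technical step bounds the value of that increase.

## 2 BACKGROUND

*Network Security Games.* Let $G=(V,E)$ be a directed graph, possibly with cycles. The targets $T\subset V$ have no outgoing edges. The attacker starts at a non-target node drawn from a distribution $\pi$. We discard nodes that he cannot reach, and assume that every node has a path to a target.

The defender chooses a coverage $\mathbf x\in[0,1]^E$ with $\sum_e x_e\le b$. Each time the attacker crosses $e$, he is caught with probability $x_e$. Capture costs the defender nothing, and arrival at target $t$ costs her $\ell(t)$. In the notation of [15], $\ell(t)=U^d_{\rm caught}-U^d(t)$. An instance has *spread at most* $\kappa$ if, after scaling, all losses lie in $[\beta,1]$, where $\beta=1/\kappa$.

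*Label Cover.* An instance consists of a biregular bipartite graph with sides $I,J$ and a map $\varphi_{ij}:[R]\to[R]$ for each edge $ij$. A labeling $r$ satisfies $ij$ if $\varphi_{ij}(r_i)=r_j$. We use the following consequence of the PCP theorem and parallel repetition [1, 14]. The regular form appears in [3].

**Fact 2.1.** *There is an absolute constant $c_0$ such that, for every $\delta\in(0,1/2)$ and some $R\le\delta^{-c_0}$, it is NP-hard to distinguish instances in which all edges can be satisfied (YES) from instances in which no labeling satisfies more than a $\delta$ fraction (NO).*

## 3 ADVERSARY MODEL

Each node $v$ has an attractiveness $\Phi(v)$. Without coverage, the attacker at $u$ chooses $e=(u,v)$ with probability $p_e\propto\exp(\Phi(v))$. Under coverage $\mathbf x$, he chooses it with probability

$$q_e(\mathbf x)=\frac{p_e\,\mathrm e^{-\omega x_e}}{\sum_{e'\in{\rm out}(u)}p_{e'}\,\mathrm e^{-\omega x_{e'}}}.\tag{1}$$

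This is local SUQR with future-risk weight $\eta=0$, the setting of the experiments in [15]. Our algorithms allow arbitrary positive transition probabilities $p_e$. Our lower bounds need only node attractiveness.

It is useful to generate Equation 1 by rejection sampling. At $u$, the attacker *proposes* an edge $e$ with probability $p_e$. One of three outcomes follows:

- He *rejects* it and stays at $u$, with probability $z_e=1-\mathrm e^{-\omega x_e}$.
- He is *caught*, with probability $k_e=x_e\mathrm e^{-\omega x_e}$.
- He *passes*, with probability $1-m_e$, where $m_e=z_e+k_e$.

Write $N=1+\omega$ and $\theta=\omega/N$. Dropping the subscript $e$, define

$$Q=z-\omega k=z+(1-z)\ln(1-z)=-\int_{1-z}^1\ln\xi\,d\xi.$$

Then

$$\frac{z^2}{2}\le Q\le z^2,\qquad m=Nk+Q,\qquad Nz=\omega m+Q,\qquad \frac{Nx}{1+Nx}\le m\le Nx.\tag{2}$$

The bounds on $Q$ follow from $\ln\xi\le\xi-1$. The bounds on $m$ follow from $1-Nx\le(1-x)\mathrm e^{-\omega x}\le\mathrm e^{-Nx}$. In particular, $z\ge\theta m$.

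## 4 PROBLEM STATEMENT

Let $F_u$ be the expected loss under $\mathbf x$ when the attacker starts at $u$. Let $h_u\in[\beta,1]$ be the same quantity without coverage, and put $g_u=h_u-F_u$. The defender solves

$$\mathrm{OPT}=\max\Big\{\mathrm{Gain}(\mathbf x):\ \mathbf x\in[0,1]^E,\ \sum_e x_e\le b\Big\},\qquad \mathrm{Gain}(\mathbf x)=\sum_u\pi_ug_u.\tag{3}$$

The gain equals $\mathrm{DefU}(\mathbf x)-\mathrm{DefU}(\mathbf 0)$, so its maximizers are the optimal strategies of [15]. For $\kappa=1$ it is the capture probability studied in [8]. An algorithm has *ratio* $r$ if it always returns a feasible $\mathbf x$ with gain at least $\mathrm{OPT}/r$. The numbers $p,\pi,\ell,b,\omega$ are rational and known.

## 5 NAIVE EDGE SCORES FOR NETWORK SECURITY GAMES

Conditioning on the first proposal at a non-target node $u$ gives

$$F_u=\sum_{e=(u,v)}p_e\big[(1-m_e)F_v+z_eF_u\big].\tag{4}$$

Define the *score* of $e=(u,v)$ by $M_e=Nh_v-\omega h_u$. Subtracting Equation 4 from $h_u=\sum p_eh_v$ and applying Equation 2, we obtain

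$$g_u=\sum_{e=(u,v)}p_e\big[(1-m_e)g_v+z_eg_u+a_e\big],\qquad a_e=m_eh_v-z_eh_u=\frac{m_eM_e-Q_eh_u}{N}.\tag{5}$$

Thus $g_u$ is the expected sum of $a_e$ over all proposals. This is a form of the performance difference identity [11].

Let $d^0_u$ be the expected number of visits to $u$ without coverage, and let $f_e=p_ed^0_u$. The derivative of the gain at $\mathbf 0$ in coordinate $e$ is $f_eM_e$. A naive defender would cover the edges where this derivative is largest.

*Issues of Edge Scores.* Two effects make that rule unreliable.

- *Saturation:* Heavily covered edges are avoided, and checkpoints on the same route compete for the same attacker. Scores can therefore overstate the gain.
- *Steering:* Covering edges with $M_e\le0$ can greatly increase the traffic on other edges. Scores can therefore understate the gain.

## 6 IMPROVING NAIVE EDGE SCORES

### 6.1 Flow Program

We correct for saturation by letting a variable $\sigma_e$ remove flow from edge $e$ and earn $M_e$ per unit removed. Write $M^+=\max(M,0)$, and let LP denote the value of

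$$\begin{aligned}\max_{\sigma,d}\quad&\sum_eM_e\sigma_e\\ \text{s.t.}\quad&d_v=\pi_v+\sum_{e=(u,v)}(p_ed_u-\sigma_e)&&\forall v\notin T,\\&0\le\sigma_e\le\min\{p_ed_u,\ f_eM_e^+/2\}&&\forall e=(u,v),\\&\sum_e\sigma_e/f_e\le Nb.\end{aligned}\tag{6}$$

**Algorithm 1: Flow-Based Coverage**

1. Compute $h$ and $d^0$ by solving two linear systems.
2. Find an optimal solution $(\sigma,d)$ of Program 6.
3. Return $x_e=\sigma_e/\big(N(f_e+p_ed_u)\big)$ for each $e=(u,v)$.

### 6.2 Block Enumeration

For small budgets we can afford to search over the heavily covered edges. Given $\varepsilon\in(0,1)$, let $\delta=\varepsilon/(5N^2)$, and fix a positive rational $\Delta\le\delta^2\mathrm e^{-\omega}$. For a block $S\subseteq E$, the *surrogate process* modifies only the edges outside $S$. On those edges, the attacker rejects with probability $\omega x_e$, passes with probability $\mathrm e^{-Nx_e}$, and is otherwise caught.

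**Algorithm 2: Block Enumeration**

1. Enumerate all blocks with $|S|\le b/\delta$ and all feasible coverages of $S$ by multiples of $\Delta$.
2. For each choice, minimize the surrogate expected loss to accuracy $\delta$, subject to the budget and to $0\le x_e\le\delta$ outside $S$.
3. Return the coverage with the smallest surrogate loss.

### 6.3 Approximation Guarantees

For $\kappa>1$, put

$$\lambda=\frac{\kappa}{\kappa-1},\qquad\Lambda=\kappa\lambda^{\kappa-1}=\frac{\kappa^\kappa}{(\kappa-1)^{\kappa-1}}.$$

**Theorem 6.1.** *Algorithm 1 runs in polynomial time. For every network, budget and $\omega\ge0$, its ratio for Problem 3 on instances of spread at most $\kappa$ is at most*

$$12(1+\omega)\quad\text{if }\kappa=1,\qquad\qquad 240\,\kappa^3\lambda^3\Lambda^{\omega+2}\quad\text{if }\kappa>1.$$

Program 6 gives no credit for traffic created by steering. The theorem therefore limits what steering can achieve, however long or cyclic the routes are. The next result shows that, in the worst case, efficient algorithms can recover little of this advantage.

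**Theorem 6.2.** *There are absolute constants $c,c'>0$ with the following property. Fix $\kappa\ge1$ and a rational $\omega$ that is sufficiently large in terms of $\kappa$. On instances of spread at most $\kappa$, with the budget part of the input, it is NP-hard to approximate Problem 3 with ratio*

$$c\,\omega/\ln\omega\quad\text{if }\kappa=1,\qquad\qquad\Lambda^\omega/\omega^{c'\kappa}\quad\text{if }\kappa>1.$$

*This holds even for simple acyclic graphs with node attractiveness.*

The two factors of $\Lambda$ come from two ways of steering with edges of score zero. The defender can close off less costly targets, pushing the attacker toward more costly ones. This multiplies traffic by about $\kappa^\omega$. She can also spend her gain by tolerating occasional escapes to the costliest target. This multiplies traffic by about $\lambda^{(\kappa-1)\omega}$. Together, the theorems show that no other construction has a larger exponential rate.

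**Theorem 6.3.** *Fix $b$, $\omega$ and $\varepsilon\in(0,1)$. On every network with losses in $[0,1]$, Algorithm 2 returns a feasible coverage with gain at least $\mathrm{OPT}-\varepsilon$. It solves $O\big(|E|^{5b(1+\omega)^2/\varepsilon}\big)$ convex programs and runs in polynomial time.*

## 7 CONCLUSIONS

For local SUQR without future risk, we have characterized how the best polynomial-time approximation ratio grows with risk aversion at every fixed spread. Unless P = NP, the growth is nearly linear for equal losses and exponential with base $\Lambda$ otherwise. The lower bound holds when the true attacker model is given, so better prediction cannot remove it.

These are worst-case results, and we report no experiments. The constants in Theorem 6.1 are not optimized, and Theorem 6.2 makes no claim about a particular value such as $\omega=4$. The remaining lower-order gaps, and attackers whose future risk depends on coverage, are open.

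# SUPPLEMENTARY MATERIAL

## 8 PROOF OF THEOREM 6.1

The running time is polynomial because Algorithm 1 solves only rational linear systems and one linear program. We bound its gain from below by a multiple of LP, and then bound OPT from above by a multiple of LP.

Both steps use the same identity. Given $\mu\in[0,1]^E$, stop the uncovered walk with probability $\mu_e$ whenever it uses $e$. Its expected visit counts $d^\mu$ satisfy $0\le d^\mu\le d^0$ and are the unique solution of

$$d_v=\pi_v+\sum_{e=(u,v)}p_ed_u(1-\mu_e),\qquad v\notin T.\tag{7}$$

Hence every function $\phi$ that vanishes on $T$ satisfies

$$\sum_u\pi_u\phi_u=\sum_{u\notin T}d^\mu_u\Big[\phi_u-\sum_{e=(u,v)}p_e(1-\mu_e)\phi_v\Big].\tag{8}$$

### 8.1 Gain of the Algorithm

**Lemma 8.1.** *The output of Algorithm 1 is feasible and has gain at least $\mathrm{LP}/(6N)$.*

*Proof.* Put $\mu_e=\sigma_e/(f_e+p_ed_u)=Nx_e$. Since $\sigma\ge0$ and the fundamental matrix of the uncovered chain is nonnegative, we have $d\le d^0$. The constraints then give

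$$\mu_e\le1/2,\qquad\mu_e\le\sigma_e/f_e\le M_e^+/2.$$

In particular, $\mathbf x$ is feasible. The vector $(d+d^0)/2$ solves Equation 7, so it equals $d^\mu$, and $p_ed^\mu_u\mu_e=\sigma_e/2$.

Equation 2 gives $2\mu_e/3\le m_e\le\mu_e$ and $Q_e\le m_e^2$. Therefore

$$a_e\ge\frac{m_e(M_e-m_e)}N\ge\frac{\mu_eM_e}{3N}\ge0.$$

It follows that $g\ge0$, and Equation 5 yields

$$g_u\ge\sum_{e=(u,v)}p_e\Big[(1-\mu_e)g_v+\frac{\mu_eM_e}{3N}\Big].$$

Apply Equation 8 with $\phi=g$. □

### 8.2 Certifying an Upper Bound

For the rest of this section, $\mathbf x$ is an arbitrary feasible coverage.

**Lemma 8.2.** *Suppose that $\Psi:V\to\mathbb R$ vanishes on $T$ and satisfies $\Psi\ge g$. Suppose also that there are $C>0$ and numbers $0\le\mu_e\le\min\{m_e,M_e^+/2\}$ such that*

$$\Psi(u)\le\sum_{e=(u,v)}p_e\big[(1-\mu_e)\Psi(v)+C\mu_eM_e\big]\qquad\forall u\notin T.\tag{9}$$

*Then $\mathrm{Gain}(\mathbf x)\le C\cdot\mathrm{LP}$.*

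*Proof.* Set $\sigma_e=p_ed^\mu_u\mu_e$. Then $\sigma_e/f_e\le\mu_e\le\min\{Nx_e,M_e^+/2\}$, so $(\sigma,d^\mu)$ is feasible for Program 6. Apply Equation 8 with $\phi=\Psi$. □

If $\kappa=1$, then $h\equiv1$, $M\equiv1$, $a_e=k_e$ and $0\le g\le1$. Equation 5 gives $g_u\le\sum p_e[(1-m_e)g_v+m_e]$. Lemma 8.2 applies with $\Psi=g$, $\mu_e=m_e/2$ and $C=2$. Together with Lemma 8.1, this proves the ratio $12N$.

### 8.3 A Convex Potential

Now let $\kappa>1$. Associate with each node the point

$$(w_u,W_u)=(1-h_u,\ 1-F_u)\in[0,1-\beta]\times[0,1],$$

so that $g_u=W_u-w_u$. Define the constants

$$\alpha=(N+1)(\kappa-1),\quad B=\lambda^\alpha=(\Lambda/\kappa)^{N+1},\quad K=\Lambda^{N+1}/\alpha,\quad D=16\kappa^3(N+1),$$

and the function $\tau(r)=\max\{1,r^{1/\alpha}\}$. For $w,W\ge0$, let $s=(W-w)^+/W\in[0,1]$, with $s=0$ when $W=0$. Put

$$\Psi_1(w,W)=\int_0^B\big(W-\tau(r)w\big)^+dr,\qquad\Psi_2(w,W)=KW\big(s^{N+1}+s^{2N}\big).$$

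Our potential is $\Psi=\max\{\Psi_1,\Psi_2\}$. We write $\Psi(u)$ for $\Psi(w_u,W_u)$, and similarly for $\Psi_1$ and $\Psi_2$.

The potential vanishes when $W\le w$, and in particular at targets. Integrating over $r\in[0,1]$ shows that $\Psi(u)\ge g_u$. We also have

$$s\ge\beta\quad\Longrightarrow\quad\Psi_1\le\Psi_2.\tag{10}$$

Indeed, $s\ge\beta$ implies $\lambda w\le W$, so $W-\tau(r)w\ge0$ on $[0,B]$. Using $\int_0^B\tau\ge B\lambda\alpha/(\alpha+1)$ and then Bernoulli's inequality,

$$\Psi_1\le B\Big[W-\lambda w+\frac{\lambda w}{\alpha+1}\Big]\le\frac{BW}\alpha\big[1+(N+1)(\kappa s-1)\big]\le\frac{BW}\alpha(\kappa s)^{N+1}=KWs^{N+1}.$$

**Lemma 8.3.** *There are numbers $0\le\mu_e\le\min\{m_e,M_e^+/2\}$ for which Inequality 9 holds with $C=8K+2\lambda BD$.*

*Proof.* Fix $u\notin T$. If $g_u\le0$, then $\Psi(u)=0$, and we take $\mu_e=0$ on the edges leaving $u$. Assume now that $g_u>0$, and let $s=g_u/W_u$.

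For $e=(u,v)$, define

$$W_e=(1-m_e)W_v+z_eW_u+k_e.$$

By Equation 4, $(w_u,W_u)=\sum_ep_e\,(w_v,W_e)$. We will choose a linear function $L(w,W)\le\Psi(w,W)$ that is nondecreasing in $W$ and equals $\Psi$ at $(w_u,W_u)$. It then suffices to find, for each edge leaving $u$, an admissible $\mu$ with

$$L(w_v,W_e)\le(1-\mu)\Psi(v)+C\mu M.\tag{11}$$

We omit the subscript $e$ on $m,z,k,Q,M,a,\mu$. Let $W^*=1-\theta+\theta W_u$. Since $z\ge\theta m$, we have $W_e\le(1-m)W_v+mW^*$. Consequently,

$$L(w_v,W_e)\le(1-m)L(w_v,W_v)+mL(w_v,W^*).\tag{12}$$

Direct substitution also gives

$$W^*-w_v=M/N+\theta sW_u.\tag{13}$$

*Case 1: $\Psi(u)=\Psi_2(u)$.* For $\nu\ge1$, let

$$L_\nu(w,W)=s^\nu\big[(\nu+1)(W-w)-\nu sW\big],$$

where $s$ is the fixed value at $u$. By the tangent inequality for the convex function $r\mapsto(r^+)^{\nu+1}$, the function $L=K(L_N+L_{2N-1})$ has the required properties. Equation 13 and $W_u\le1$ give

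$$L_\nu(w_v,W^*)=s^\nu\Big[\frac{(\nu+1)M}N+\theta sW_u-\frac{\nu s}N\Big]\le\frac{s^\nu}N\big[(\nu+1)M-(\nu-\omega)s\big].$$

For $\nu=N$, this is at most $2s^NM^+$. For $\nu=2N-1$, it is at most $2s^NM^+-s^{2N}$. Hence

$$L(w_v,W^*)\le K\big(4s^NM^+-s^{2N}\big)\le4KM^+\min\{1,M^+\}.$$

Take $\mu=\frac m2\min\{1,M^+\}$. Inequality 12 now gives Inequality 11, since $C\ge8K$.

*Case 2: $\Psi_1(u)>\Psi_2(u)$.* By Implication 10, $s<\beta$. Put

$$y=\frac{W_u}{w_u}=\frac1{1-s}\in(1,\lambda),\qquad A=y^\alpha<B,\qquad L(w,W)=\int_0^A\big(W-\tau(r)w\big)\,dr.$$

Then $L\le\Psi_1$, with equality at $u$. Let $X=L(w_v,W_e)-\Psi_1(v)$. If $X\le0$, take $\mu=0$. Assume therefore that $X>0$.

Bounding $\Psi_1(v)$ below by $\int_0^{(1-m)A}(W_v-\tau(r)w_v)\,dr$ gives

$$X\le A(zW_u+k)-w_v\int_{(1-m)A}^A\tau(r)\,dr.$$

On $[(1-m)A,(1-z)A]$, use $\tau\ge1$. On $[(1-z)A,A]$, use $\tau(\xi A)\ge y\xi^{1/\alpha}\ge y(1+\alpha^{-1}\ln\xi)$. The integral is thus at least $Ak+Ay(z-Q/\alpha)$. Dividing by $Ay$, we get

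$$\frac X{Ay}\le z(h_v-h_u)+k(1-s)h_v+\frac{w_vQ}\alpha=a-ksh_v+\frac{w_vQ}\alpha.$$

Now substitute $a=(mM-Qh_u)/N$, and use $h_u,h_v\ge\beta$ and $w_v/\alpha\le\beta/(N+1)$. This yields

$$0<\frac{NX}{Ay}\le mM-\frac{\beta Q}{N+1}-\beta sNk.\tag{14}$$

In particular, $m>0$ and $M>0$. We draw two further consequences.

First, the two subtracted terms sum to at least $\beta sm/(N+1)$, because $m=Q+Nk$. Therefore $s\le\kappa(N+1)M$.

Second, $m\le DM/2$. This is immediate if $M\ge\beta/2$. Otherwise,

$$\beta/2>M/N=h_v-\theta h_u\ge\beta-\theta,$$

so $\theta>\beta/2$. Then $Q\ge\theta^2m^2/2\ge\beta^2m^2/8$, and Inequality 14 gives $m\le8\kappa^3(N+1)M=DM/2$.

Thus $\mu=m/D$ is admissible, and Inequality 14 gives $X\le\lambda BD\mu M$.

Finally, $X>0$ and Inequality 12 imply $\Psi_1(v)<(1-m)\Psi_1(v)+mL(w_v,W^*)$. Using Equation 13 and the bound on $s$,

$$\Psi_1(v)<L(w_v,W^*)\le A(W^*-w_v)\le B(M+s)\le BDM.$$

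Therefore

$$L(w_v,W_e)=\Psi_1(v)+X\le(1-\mu)\Psi_1(v)+(1+\lambda)BD\mu M,$$

which implies Inequality 11. □

By Lemmas 8.1–8.3, the ratio of Algorithm 1 is at most

$$6NC\le\Lambda^{N+1}\Big[\frac{48}{\kappa-1}+192\kappa^3\lambda\,\frac{(N+1)^2}{\kappa^{N+1}}\Big]\le240\kappa^3\lambda^3\Lambda^{\omega+2}.$$

The last step uses $1/(\kappa-1)\le\lambda$, and $r^2\kappa^{-r}\le(\ln\kappa)^{-2}\le\lambda^2$ for $r\ge0$. This proves Theorem 6.1. □

## 9 PROOF OF THEOREM 6.2

### 9.1 Protected Edges

An *extended instance* is acyclic and may have parallel edges, arbitrary positive probabilities $p_e$, and *protected* edges on which coverage is forbidden. We call the other edges *ordinary*.

**Lemma 9.1.** *Fix $\omega$ and $\epsilon'>0$. An extended instance with polynomially bounded budget can be converted in polynomial time into an instance of Problem 3 on a simple acyclic graph with node attractiveness. The losses are unchanged, and OPT changes by at most $\epsilon'$.*

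*Proof.* Choose a polynomially bounded integer $\Gamma\ge\max\{1,Nb\,\mathrm e^{2\omega}/\epsilon'\}$. Replace a protected edge $e=(u,v)$ by $\Gamma$ two-edge paths whose middle nodes have $\exp(\Phi)=p_e/\Gamma$. Replace an ordinary edge by an edge from $u$ to a new node with $\exp(\Phi)=p_e$, followed by $\Gamma$ equally attractive two-edge paths to $v$. Call the edges of all these two-edge paths *auxiliary*. Coverages that vanish on auxiliary edges reproduce the extended instance exactly.

Under any coverage, the attacker enters each node at most once and makes at most $\mathrm e^\omega$ proposals there in expectation. Each auxiliary edge therefore receives at most $\mathrm e^{2\omega}/\Gamma$ proposals in expectation. Since $m_e\le Nx_e$, the probability of any rejection or capture on an auxiliary edge is at most $\epsilon'$. Removing all auxiliary coverage thus changes the expected loss by at most $\epsilon'$. □

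### 9.2 Equal Losses

Take a Label Cover instance with $\delta=\omega^{-2}$, and put

$$H=\lceil\ln(R\omega)\rceil=O(\ln\omega),\qquad Y=|I||J|R,\qquad b=3HY.$$

For large $\omega$, we have $2\le H\le\omega$. We build an extended instance, called the *core*, in which the edges leaving each node are equally likely.

- The start node $u_0$ has a protected edge to each $i\in I$.
- For each $r\in[R]$, node $i$ has $|J|\lceil\omega\rceil$ parallel ordinary edges to a node $(i,r)$.
- For each neighbor $j$ of $i$, node $(i,r)$ has a protected edge to the *trap* $(j,\varphi_{ij}(r))$.
- Each trap has $|I|R$ parallel ordinary edges to a target of loss 1.

**Lemma 9.2.** *In the YES case, a coverage of total at most $b-Y$ has capture probability at least $1-1/\omega$. In the NO case, every coverage of total at most $b$ has capture probability at most $7H/\omega$.*

*Proof.* Given a satisfying labeling, put coverage $H/\omega$ on every edge from $i$ to a node $(i,r)$ with $r\ne r_i$. Put coverage 1 on every edge leaving a trap $(j,r_j)$. The total is at most $(2H+1)Y\le b-Y$. The attacker chooses a wrong label with probability at most $R\mathrm e^{-H}\le1/\omega$. Otherwise he is caught.

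Now consider the NO case. At a node with equally likely edges, the probability of immediate capture is at most the average coverage of those edges. This is Chebyshev's sum inequality [6], since $\mathrm e^{-\omega x}$ decreases in $x$. Captures on edges leaving $I$ therefore have total probability at most $b/(Y\omega)=3H/\omega$.

Let $\xi_{j,r}$ be the average coverage of the edges leaving trap $(j,r)$. Then $\sum_{j,r}\xi_{j,r}\le3H|J|$. Call $j$ *heavy* if $\sum_r\xi_{j,r}>\omega$. At most a $3H/\omega$ fraction of $J$ is heavy. By biregularity, the attacker reaches a trap of a heavy vertex with probability at most $3H/\omega$.

Construct a random labeling with independent labels. Label each $i$ according to the attacker's choice distribution at $i$. Give each non-heavy $j$ the label $r$ with probability at least $\xi_{j,r}/\omega$, and label the heavy vertices arbitrarily. The expected fraction of satisfied edges is at least $1/\omega$ times the probability of capture at a non-heavy trap. That probability is therefore at most $\omega\delta=1/\omega$. The three contributions sum to at most $7H/\omega$. □

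Applying Lemma 9.1 with $\epsilon'=1/\omega$ proves the theorem for $\kappa=1$.

### 9.3 Unequal Losses

Fix $\kappa>1$, let $\omega$ be large, and put $\rho=1/\omega$. We attach a chain $u_n\to\cdots\to u_1\to u_0$ in front of the core and start the attacker at $u_n$.

*Construction.* Let $n_1$ be the largest integer with $\theta(1+\rho/N)^{-n_1}\ge\beta$. Define

$$h^*=(1+\rho/N)^{-n_1}=\beta+O(1/\omega),\qquad\rho'=\frac{\rho h^*}{N(1-h^*)}.$$

Let $n_2$ be the largest integer with $(1+\rho')^{-n_2}\ge1-h^*+2/\omega$, and put $n=n_1+n_2$. Set

$$(h_i,\rho_i)=\begin{cases}\big((1+\rho/N)^{-i},\ 0\big)&0\le i\le n_1,\\(h^*,\ \rho')&n_1<i\le n.\end{cases}$$

For $i\ge1$, node $u_i$ has the following edges, with probabilities proportional to their weights:

- a protected edge of weight 1 to $u_{i-1}$;
- an ordinary edge of weight $\rho$, called the *exit*, to a target of loss $\theta h_i$;
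- if $i>n_1$, a protected edge of weight $\rho_i$ to a target of loss 1.

All losses lie in $[\beta,1]$. The definitions give

$$(1+\rho+\rho_i)h_i=h_{i-1}+\rho\theta h_i+\rho_i,$$

so $h_{u_i}=h_i$, and every exit has score zero. The length $n$ depends only on $\omega$ and $\kappa$. By taking disjoint copies of the Label Cover instance, we may assume $Y\ge n$. The budget remains $b=3HY$.

The choices of $n_1$ and $n_2$ imply

$$n\rho\ge N\ln\frac1{h^*}+N\frac{1-h^*}{h^*}\ln\frac1{1-h^*+2/\omega}-\rho\ \ge\ \omega\ln\Lambda-O_\kappa(1).$$

Since $\ln(1+\rho)\ge\rho(1-\rho)$, it follows that

$$(1+\rho)^{-n}=O_\kappa(\Lambda^{-\omega}).\tag{15}$$

*YES case.* Use the coverage from Lemma 9.2 in the core, and cover every exit fully. This is feasible because $n\le Y$. Write $W_i=1-F_{u_i}$. On an exit we have $z+k=1$, so Equation 4 gives

$$(1+\rho+\rho_i)W_i=W_{i-1}+\rho(zW_i+k)\ge W_{i-1}+\rho W_i.$$

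Therefore

$$W_n\ge(1-1/\omega)(1+\rho')^{-n_2}\ge1-h^*+1/\omega.$$

The gain is $W_n-(1-h^*)\ge1/\omega$.

*NO case.* Fix any feasible coverage, and write $g_i=g_{u_i}$. Let $z$ and $Q$ refer to the exit at $u_i$. Because its score is zero, Equation 5 becomes

$$(1+\rho+\rho_i)g_i=g_{i-1}+\rho\,(zg_i-Qh_i/N).$$

Put $\gamma_i=\kappa Ng_i^+$. For $\gamma\ge0$, the function $z\mapsto z\gamma-Q$ is maximized at $z=1-\mathrm e^{-\gamma}$, where its value is $\gamma-1+\mathrm e^{-\gamma}$. Since $\kappa h_i\ge1$, whenever $\gamma_i>0$ we have

$$(1+\rho)\gamma_i\le\gamma_{i-1}+\rho(\gamma_i-1+\mathrm e^{-\gamma_i}).$$

Hence $\gamma_{i-1}\ge\gamma_i+\rho(1-\mathrm e^{-\gamma_i})$, and this also holds when $\gamma_i=0$. Exponentiating and using $\mathrm e^r\ge1+r$ gives

$$\mathrm e^{\gamma_{i-1}}-1\ge(1+\rho)(\mathrm e^{\gamma_i}-1).$$

Lemma 9.2 gives $\gamma_0\le14\kappa H$. By Equation 15, for $\omega$ sufficiently large in terms of $\kappa$,

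$$g_n\le\gamma_n\le\mathrm e^{14\kappa H}(1+\rho)^{-n}\le\omega^{O(\kappa)}\Lambda^{-\omega}.$$

Apply Lemma 9.1 with $\epsilon'=\Lambda^{-\omega}$. The resulting YES and NO optima differ by a factor of at least $\Lambda^\omega/\omega^{O(\kappa)}$. This proves Theorem 6.2. □

## 10 PROOF OF THEOREM 6.3

*Coupling.* Fix a coverage. Suppose that we change the distribution of the three outcomes on each edge $e$ by at most $\gamma k_e$ in total variation. Then the expected loss changes by at most $\gamma$. To see this, couple the two processes proposal by proposal. They separate with probability at most $\gamma$ times the expected sum of $k_e$ over the original proposals. That expected sum is the capture probability, which is at most 1.

*Rounding the block.* Let $\mathbf x^*$ be optimal, and let $S=\{e:x_e^*>\delta\}$. Then $|S|\le b/\delta$. Round the entries on $S$ down to multiples of $\Delta$, obtaining a feasible $\mathbf x'$. Both $z$ and $m$ are $N$-Lipschitz functions of the coverage. On each edge of $S$, the change in total variation is therefore at most $2N\Delta$. Since $k_e\ge\delta\mathrm e^{-\omega}$ there, the expected loss changes by at most $2N\delta$.

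*Accuracy of the surrogate.* Let $0\le x\le\delta$. The surrogate probabilities are valid, because

$$\omega x+\mathrm e^{-Nx}\le1-x+N^2x^2/2\le1.$$

Moreover,

$$|\omega x-z|\le\omega^2x^2/2,\qquad|\mathrm e^{-Nx}-(1-m)|\le x^2/2,\qquad k\ge x/2.$$

The change in total variation is thus at most $N^2\delta k$. For every coverage considered by Algorithm 2, the true and surrogate losses differ by at most $N^2\delta$.

*Convexity.* Fix a block and its coverage. Let $\mathrm{rej}_e$ and $\mathrm{pass}_e$ be the surrogate probabilities. Summing over the number of rejections at each step, the surrogate loss equals

$$\sum_{\text{walks}}\pi_{\rm start}\,\ell({\rm end})\prod_{e=(u,v)\text{ on the walk}}\frac{p_e\,\mathrm{pass}_e}{1-\sum_{e'\in{\rm out}(u)}p_{e'}\,\mathrm{rej}_{e'}},$$

where the sum ranges over walks that end at a target. As a function of the coverage outside the block, each numerator is a nonnegative constant times the exponential of a linear function. Each denominator is positive and affine. Every nonzero summand is therefore log-convex. The sum is at most 1, so it is a finite convex function.

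Its value and gradient can be computed to any required precision by solving the linear equations of the absorbing chain. From every node, absorption within $|V|$ proposals has probability at least $(\mathrm e^{-\omega}\min_ep_e/2)^{|V|}$, so polynomially many bits suffice. The ellipsoid method [5] therefore solves each convex program to accuracy $\delta$ in polynomial time. For fixed $b,\omega,\varepsilon$, there are $O(|E|^{b/\delta})$ such programs.

*Total error.* One of the programs contains $\mathbf x'$. The loss of the returned coverage thus exceeds the optimal loss by at most

$$2N\delta+2N^2\delta+\delta\le5N^2\delta=\varepsilon.$$

This proves Theorem 6.3. □
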